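# Tilted Moments Enable Rate-Optimal Learning of Nonlinear Feedback Networks from Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse reversible models, such as Ising models, can be learned efficiently from logarithmically many equilibrium samples. Directed nonlinear networks have lacked a comparable guarantee, because their stationary laws generally have neither an explicit likelihood nor a Markov property. We give such a guarantee for noisy recurrent networks with a known saturating activation, or a known finite dictionary of activations. The graph is unknown and may contain reciprocal edges, longer cycles, and nodes of unbounded outdegree. We prove a dimension-free stability inequality for exponentially tilted moments of at most four variables. The resulting algorithm, Tilted Moment Search (TiMS), solves a short sequence of linear programs. For $p$ nodes, bounded indegree, and bounded parameters, it estimates every row of parameters to $\ell_1$ accuracy $\varepsilon$ from $O(\varepsilon^{-2}\log p)$ independent snapshots. It therefore recovers a graph with edge strengths at least $\beta$ from $O(\beta^{-2}\log p)$ snapshots, and we prove a matching lower bound. The running time is polynomial in $p$, with an exponent independent of the indegree. No weak-coupling, incoherence, genericity, or mixing condition is required. The constant in the sample bound is exponential in a polynomial of the indegree and the parameter bound, and exponential dependence on the latter is unavoidable.

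## 1 Introduction

Equilibrium samples suffice to learn sparse reversible systems. For Ising models of bounded degree, polynomial-time algorithms recover the graph from $O(\log p)$ samples at any fixed coupling strength (Bresler, 2015; Vuffray et al., 2016; Klivans and Meka, 2017), and this dependence on $p$ is optimal (Santhanam and Wainwright, 2012). Neural circuits and gene regulatory networks, however, are directed and contain feedback. In single-cell experiments, each copy of the system can also be measured only once. Can a directed nonlinear network be learned from such snapshots with the same efficiency?

Stationary diffusions are a standard model for these data (Varando and Hansen, 2020; Lorch et al., 2024). Their stationary laws are generally not Markov with respect to the network (Boege et al., 2025), so regressing a node on the others does not reveal its inputs. Stationarity supplies one scalar equation for $p$ drift components, and an error in one component can cancel errors in the others. For nonlinear drifts, the uniqueness theorems of Schwank and Drton (2026a,b) require a known graph without reciprocal edges, and the second paper asks whether knowledge of the graph can be relaxed. Even for linear drifts, the lasso is known to recover the graph only under a restrictive irrepresentability condition (Dettling et al., 2024).

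We answer the question for recurrent networks with saturating activations. The main tool is *tilted moment contraction*. Weighting the stationarity equation by $e^{\theta x_i}$ amplifies the drift error at node $i$ by a factor $\theta$, while errors at the other nodes contribute only at order $\sqrt\theta$. Any parameter that fits the weighted equations then has entrywise error much smaller than its rowwise error. For sparse networks, a tilt that depends on neither $p$ nor the target accuracy turns this comparison into a contraction.

The paper makes three contributions.

- **Dimension-free stability.** Moments of at most four variables determine all parameters of a sparse network, with a Lipschitz constant independent of $p$. This holds for every directed graph of bounded indegree and at every fixed coupling strength.

- **Efficient learning at the minimax rate.** TiMS uses $O(\varepsilon^{-2}\log p)$ snapshots and $O(\log(1/\varepsilon))$ linear programs of polynomial size. A lower bound matches the dependence on both $\varepsilon$ and $p$.

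- **No mixing requirement.** The guarantee also holds when each copy starts from an arbitrary bounded state and is observed at a random time of order $1/\varepsilon$. This time does not grow with $p$.

## 2 Related Work

**Linear drifts.** With Gaussian noise of known covariance, a linear drift on a known graph is globally identifiable exactly when the graph has no reciprocal edges (Dettling et al., 2023). Garcez Vicente and Salehkaleybar (2026) obtain generic identifiability for some known graphs with reciprocal edges. Améndola et al. (2025) characterize equivalence classes of acyclic graphs, and Recke and Hansen (2026) study identification under non-Gaussian noise.

**Nonlinear drifts.** Schwank and Drton (2026a) identify and consistently estimate a nonparametric drift on a known acyclic graph. Schwank and Drton (2026b) extend identification to known graphs without reciprocal edges, under convexity conditions on the stationary density. Like these papers, we assume known diffusivity. Their function classes are larger than ours, whereas we learn the graph, allow all cycles, and place no shape condition on the density. Zweig et al. (2025) identify low-rank neural drifts from interventions in a contractive, small-noise regime. For the asymmetric Ising model, Dettmer et al. (2016) reconstruct couplings from steady-state correlations using mean-field approximations.

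**Moment conditions and related techniques.** Estimation from the stationarity equations of a generator goes back to Hansen and Scheinkman (1995). Kernel versions appear in Lorch et al. (2024) and Bleile et al. (2026). Our contribution is a family of test functions for which these equations are provably well conditioned in high dimensions. Tail behavior has been used to orient edges in static models (Gnecco et al., 2021), and Jayakumar et al. (2024) learn reversible discrete models from samples that have not mixed.

Our analysis converts prediction error into parameter error through the conditional fluctuation of one coordinate, as Klivans and Meka (2017) do for Ising models. We obtain that fluctuation by integration by parts in the driving noise (Bismut, 1981), applied over a short time window (cf. Fournier and Printems, 2010). The algorithm combines supremum-norm moment fitting, as in the Dantzig selector (Candès and Tao, 2007), with iterated hard thresholding (Blumensath and Davies, 2009).

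## 3 Network Identifiability via Tilted Moments

This section defines the model and the test functions. It then describes the tilted law and states the contraction inequality.

### 3.1 Diffusion Networks and Snapshots

Let $p\ge2$ and let $\sigma=(\sigma_1,\dots,\sigma_m):\mathbb R\to\mathbb R^m$ be a known dictionary. We consider

$$
dX_i=\Big\{-\lambda_iX_i+c_i+\sum_{j=1}^p w_{ij}\cdot\sigma(X_j)\Big\}dt+\sqrt2\,dB_i,\qquad i\in[p], \tag{1}
$$

where $w_{ij}\in\mathbb R^m$ and the $B_i$ are independent Brownian motions. A different common noise level amounts to a change of time unit. For $m=1$, this is the noisy form of the recurrent rate network of Hopfield (1984) and Sompolinsky et al. (1988), with no symmetry imposed on the weights.

The graph $G$ contains $j\to i$ when $w_{ij}\ne0$. Self-loops are allowed and are not counted in the indegree. Write

$$
\omega_i=(\lambda_i,c_i,w_{i1},\dots,w_{ip}),\qquad \Phi_i(x)=(-x_i,1,\sigma(x_1),\dots,\sigma(x_p)),
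$$

so that the drift is $b_i^\omega=\omega_i\cdot\Phi_i$. All entries of $\omega$ are unknown. We measure parameters by

$$
\|\omega\|=\max_i\|\omega_i\|_1,\qquad
\|\omega\|_{\rm off}=\max_i\sum_{j\ne i}\|w_{ij}\|_1,\qquad
\|\omega\|_{\max}=\max_{i\ne j}\|w_{ij}\|_1 .
$$

One known constant $H\ge2$ quantifies both assumptions.

**Assumption 1 (Saturating dictionary).** We have $m\le H$, and each $\sigma_l$ is $C^2$ with
$$|\sigma_l(x)|\le1,\qquad (1+|x|)\,|\sigma_l'(x)|\le H,\qquad |\sigma_l''(x)|\le H.$$
There is a known set $Y\subset[-H,H]$ with $|Y|\le H$ such that, for all $\lambda,c\in\mathbb R$ and $w\in\mathbb R^m$,

$$
\|w\|_1\le H\max_{y\in Y}|w\cdot\sigma'(y)|,\qquad
|\lambda|+|c|+\|w\|_1\le H\max_{y\in Y}|-\lambda y+c+w\cdot\sigma(y)|. \tag{2}
$$

Condition (2) is a quantitative form of linear independence. If $1,\sigma_1,\dots,\sigma_m$ are independent, then so are the derivatives $\sigma_l'$, and so are $x,1,\sigma_1,\dots,\sigma_m$. Evaluation on some finite set is then injective on both spans, which gives (2) for large $H$. The assumption covers sigmoids, Hill functions with even exponents, and compactly supported cubic splines. For $\sigma=\tanh$, it holds with $Y=\{0,1,2\}$ and any $H\ge20$.

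**Assumption 2 (Bounded parameters).** The true parameter satisfies $\|\omega\|\le H$ and $\min_i\lambda_i\ge1/H$.

The network then has a unique stationary law, by the standard Lyapunov criterion for nondegenerate diffusions (Khasminskii, 2012, Chapter 4). Saturation cannot simply be dropped. For $\sigma(x)=x$, the drift $(-x_1-wx_2,\,-x_2+wx_1)$ has stationary law $N(0,I_2)$ for every $w$.

**Definition 1 (Snapshot with horizon $T$).** For $T=\infty$, a snapshot $X$ is a draw from the stationary law. For $T<\infty$, start (1) from a fixed but arbitrary distribution on $[-H,H]^p$. The snapshot is the state at an independent time drawn uniformly from $[T,2T]$. Neither the initial state nor the time is recorded.

Throughout, $C$ denotes a positive quantity bounded by a universal power of $H$. Its value may change between occurrences.

### 3.2 Tilted Test Functions

For an integer $\Theta\ge8$, put $K=\Theta^{2/3}$ and define the $C^2$ window
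$$g(z)=\cos^K(z)\ \text{ for } |z|<\pi/2,\qquad g(z)=0\ \text{ otherwise}.$$
The test class $\mathcal T$ consists of two families.

1. *Tilted tests* have the form $e^{\theta x_i}g(x_j-y)\,h(x)$. Here $i\ne j$, $y\in Y$, $\theta\in\{\Theta,\dots,2\Theta-1\}$, and $h$ is an entry of $\Phi_i$.
2. *Univariate tests* have the form $\int_{-\infty}^{x_i}g(\Theta(z-y))\,dz$, with $i\in[p]$ and $y\in Y$.

Each test depends on at most three coordinates. For a candidate parameter $\omega'$, define the residual

$$
R_\psi(\omega')=\mathbb E\Big[\sum_k\partial_k^2\psi(X)\Big]+\sum_k\omega_k'\cdot\mathbb E\big[\Phi_k(X)\,\partial_k\psi(X)\big],\qquad\psi\in\mathcal T, \tag{3}
$$

where $X$ is a snapshot of the true network. This is the expectation of the candidate generator applied to $\psi$. It is affine in $\omega'$, and each coefficient is a moment of at most four variables. Under stationary sampling, $R_\psi(\omega)=0$.

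The next two results hold under the condition

$$
\Theta\ge H^a,\qquad T\ge\exp(H^a\Theta^2), \tag{4}
$$

where $a$ is a sufficiently large universal constant, fixed for the rest of the paper.

**Proposition 1 (Localization and fluctuation under tilting).** *Suppose that Assumptions 1–2 and (4) hold, and fix $i\ne j$ and $y\in Y$. There is an integer $\theta\in[\Theta,2\Theta)$ for which the law $\nu$, obtained by reweighting the snapshot law by $e^{\theta X_i}g(X_j-y)$, has the following properties.*

*(a) **Localization.** The variable $S=K\tan(X_j-y)$ satisfies $\mathbb E_\nu S^2\le C\Theta$. In particular, $\mathbb E_\nu|X_j-y|\le C\Theta^{-1/6}$.*

*(b) **Fluctuation.** Every $F\in C^1(\mathbb R^p)$ with bounded gradient satisfies*

$$
|\mathbb E_\nu\,\partial_jF|\le C\Theta^{1/3}\big(\mathbb E_\nu F^2\big)^{1/2}+C\Theta^{-2/3}\sup_x\|\nabla F(x)\|_1 .
$$

Part (b) is a Cramér–Rao inequality. The noise received by node $j$ during the last $1/K$ units of time has Fisher information $K/2$, and tilting increases this information by at most a factor $C$. That noise therefore still moves $X_j$ by about $\Theta^{-1/3}$, while the other coordinates have little time to respond.

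### 3.3 Tilted Moment Contraction

**Theorem 1 (Tilted moment contraction).** *Suppose that Assumptions 1–2 and (4) hold. Let $\omega'$ be any parameter and let $r\ge0$ satisfy*
$$\|\omega'-\omega\|_{\rm off}\le r,\qquad \max_{\psi\in\mathcal T}|R_\psi(\omega')-R_\psi(\omega)|\le e^{-\Theta}r .$$
*Then*

$$
\|\omega'-\omega\|\le5Hr,\qquad \|\omega'-\omega\|_{\max}\le H^a\,\Theta^{-1/6}\,r. \tag{5}
$$

The exponent comes from comparing two scales. Small residuals force the drift error at node $i$ to have size $r\Theta^{-1/2}$ under $\nu$. By Proposition 1(b), an error $e$ in $w_{ij}$ makes that drift error fluctuate by about $e\Theta^{-1/3}$. Hence $e$ is at most of order $r\Theta^{-1/6}$.

Theorem 1 does not use sparsity. For an indegree bound $1\le d\le p-1$, set

$$
\Theta_d=\big\lceil(12\,d\,H^a)^6\big\rceil . \tag{6}
$$

**Corollary 1 (Dimension-free Lipschitz identifiability).** *Suppose that Assumptions 1–2 and (4) hold with $\Theta=\Theta_d$. If $\omega$ and $\omega'$ both have indegree at most $d$, then*
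$$\|\omega'-\omega\|\le5He^{\Theta}\max_{\psi\in\mathcal T}|R_\psi(\omega')-R_\psi(\omega)|.$$

## 4 Tilted Moment Search (TiMS)

The data are $n$ independent snapshots. Corollary 1 suggests minimizing estimated residuals over all sparse networks, but that is a combinatorial search in which the rows are coupled. TiMS avoids it by applying Theorem 1 on a shrinking sequence of convex sets.

### 4.1 Moment Estimation

Let $N$ be the number of expectations in (3), counting only indices $k$ on which $\psi$ depends. Since $|\mathcal T|\le C\Theta p^3$, we have $N\le C\Theta p^4$.

Given $\delta\in(0,1)$, form $L=\lceil8\log(N/\delta)\rceil$ disjoint blocks of $\lfloor n/L\rfloor$ snapshots. Estimate each expectation by the median of its block averages (see Lugosi and Mendelson, 2019). Substituting these estimates into (3) defines $\widehat R_\psi(\omega')$, which remains affine in $\omega'$.

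### 4.2 TiMS Algorithm

Each round fits the moments near the current estimate, keeps the $d$ largest inputs of each node, and halves the search radius.

> **Algorithm 1: Tilted Moment Search**
>
> **Input:** snapshots, $\sigma$, $Y$, $H$, indegree bound $d$, accuracy $\varepsilon\in(0,1]$, and $\delta$.
>
> Set $\Theta=\Theta_d$, $\bar\omega^{(0)}=0$, and $t_*=\lceil\log_2(10H^2/\varepsilon)\rceil$.
>
> For $t=0,\dots,t_*$, with $r_t=H2^{-t}$:
>
> 1. **Moment fitting.** Let $\omega^{(t)}$ minimize $\max_{\psi\in\mathcal T}|\widehat R_\psi(\omega')|$ subject to $\|\omega'\|\le H$ and $\|\omega'-\bar\omega^{(t)}\|_{\rm off}\le r_t$.
> 2. **Thresholding.** In each row $i$ of $\omega^{(t)}$, keep the $d$ blocks $w_{ij}$, $j\ne i$, of largest $\ell_1$ norm and set the other blocks with $j\neq i$ to zero. Call the result $\bar\omega^{(t+1)}$.
>
> **Output:** $\widehat\omega=\omega^{(t_*)}$ and the graph $\widehat G=\{j\to i:\|\widehat w_{ij}\|_1>\varepsilon\}$.

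The fitting problem is always feasible, since its constraint set contains $\bar\omega^{(t)}$. Candidates need not define stable dynamics, and no candidate is ever simulated.

### 4.3 Computational Complexity

The moments are computed once, using at most $C\Theta\,np^4$ arithmetic operations and function evaluations. Each fitting step is a linear program with $O(mp^2)$ variables and at most $C\Theta p^3$ constraints. There are $O(\log(H/\varepsilon))$ rounds. The guarantee below tolerates rounding of the moments, so the total cost is polynomial in $n$, $p$, $d$, $H$, and $\log(1/\varepsilon)$.

## 5 Statistical Guarantees of TiMS

We begin with a deterministic condition for recovery. We then verify it for the median-of-means estimates and compare the resulting sample size with a lower bound.

### 5.1 Recovery under a Uniform Residual Error Bound

For $\eta>0$, define the event

$$
\mathcal E(\eta)=\Big\{\big|\widehat R_\psi(\omega')-\{R_\psi(\omega')-R_\psi(\omega)\}\big|\le\eta\ \text{ for all }\psi\in\mathcal T\text{ and }\|\omega'\|\le H\Big\}.
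$$

It accounts for both sampling error and departure from stationarity.

**Theorem 2 (Recovery from a uniform residual bound).** *Suppose that Assumptions 1–2 and (4) hold with $\Theta=\Theta_d$, and that $G$ has indegree at most $d$. If $\eta\le e^{-\Theta}\varepsilon/(20H)$, then on $\mathcal E(\eta)$ Algorithm 1 returns $\widehat\omega$ with $\|\widehat\omega-\omega\|\le\varepsilon$.*

### 5.2 Uniform Moment Estimation

**Theorem 3 (Uniform residual error bound).** *Under Assumptions 1–2, if $n\ge L$, then $\mathcal E(\eta)$ has probability at least $1-\delta$ for*

$$
\eta=\exp(C\Theta^2)\Big\{\sqrt{\frac{\log(p/\delta)}{n}}+\frac1T\Big\}.
$$

The factor $\exp(C\Theta^2)$ reflects the variance of the tilted moments. Because $\Theta_d$ depends on neither $p$ nor $\varepsilon$, it affects only the constant in the sample size.

### 5.3 High-Dimensional Sample Complexity

**Corollary 2 (Learning from snapshots).** *Suppose that Assumptions 1–2 hold and that $G$ has indegree at most $d$. There is a constant $\Lambda\le\exp(H^{O(1)}d^{12})$ such that, whenever*

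$$
n\ge\Lambda\,\frac{\log(p/\delta)}{\varepsilon^2},\qquad T\ge\frac{\Lambda}{\varepsilon},
$$

*Algorithm 1 satisfies $\|\widehat\omega-\omega\|\le\varepsilon$ with probability at least $1-\delta$. If every edge has $\|w_{ij}\|_1\ge\beta$ for some $\beta\in(0,1]$, and $\varepsilon=\beta/3$, then $\widehat G=G$ on the same event.*

The dependence on $p$ and $\beta$ cannot be improved, even with stationary samples and unlimited computation.

**Theorem 4 (Minimax lower bound).** *Let $\sigma=\tanh$, $H\ge20$, $p\ge5$, $\beta\in(0,1]$, and $T=\infty$. Consider the networks that satisfy Assumption 2, have indegree at most one, and have edge strengths at least $\beta$. Any estimator that recovers $G$ with probability at least $2/3$ on every such network requires*

$$
n\ge\frac{e^{2H-8}}{12}\cdot\frac{\log(p-1)}{\beta^2}.
$$

For fixed $H$ and $d$, the minimax sample size for recovering a tanh network is therefore of order $\beta^{-2}\log p$. Estimation to accuracy $\beta/3$ implies graph recovery, so the order $\varepsilon^{-2}\log p$ is optimal for estimation as well. Theorem 4 also shows that the constant must grow at least exponentially in $H$, as it does in the coupling strength for Ising models.

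## 6 Discussion

Sparse recurrent networks with saturating activations can be learned from snapshots in polynomial time and at the minimax rate, despite feedback and irreversibility. Exponential tilting separates the drift of one node from the rest of the stationarity equation. The private noise of each input then makes its weight recoverable.

The guarantee assumes a fully observed network with additive inputs, a known dictionary, and a common noise level. Our constants are far too large to recommend the theoretical tilt in practice, and we report no experiments. We do not know whether exponential dependence on $d$ is necessary when $H$ is fixed. Whether the same rate is attainable with unknown, unequal noise levels also remains open.

## Appendix A Proofs of the Main Results

After two preliminary lemmas, the proofs follow the order of the main text. None of the quantities $C$ depends on $a$. We choose $a$ last, so that (4) implies the finitely many inequalities of the form $\Theta\ge C$ and $T\ge\exp(C\Theta^2)$ used below.

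### A.1 Preliminary Bounds

Write $b=b^\omega$ and $f_k(x)=b_k(x)+\lambda_kx_k$. Assumptions 1–2 give

$$
|f_k|\le H,\qquad \sup_x\|\nabla b_k(x)\|_1\le H^2. \tag{7}
$$

Shift time so that the snapshot is $X=X(0)$ and the process starts at time $-A$. The age $A$ is uniform on $[T,2T]$, or equals $\infty$ in the stationary case. Conditionally on $A$, variation of constants gives

$$
X_k(t)=Z_k(t)+M_k(t),\qquad Z_k(t)=\sqrt2\int_{-A}^te^{-\lambda_k(t-s)}dB_k(s),\qquad |M_k(t)|\le2H^2. \tag{8}
$$

Indeed, the initial state contributes at most $H$ to $M_k$, and $f_k$ contributes at most $H/\lambda_k\le H^2$. The $Z_k$ are independent centered Gaussian processes with variances at most $1/\lambda_k\le H$.

**Lemma 1 (Moment bounds).** *Every integrand in (3) has second moment at most $\exp(C\Theta^2)$. Moreover, $|R_\psi(\omega)|\le\exp(C\Theta^2)/T$ for all $\psi\in\mathcal T$.*

*Proof.* Let $I$ be the set of at most three coordinates on which $\psi$ depends. We have $|g'|\le K$ and $|g''|\le2K^2$. Hence $\psi$, $\sum_k\partial_k^2\psi$, and all entries of $\Phi_k\partial_k\psi$ are bounded in absolute value by
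$$C\Theta^2\exp\Big(3\Theta\sum_{k\in I}|x_k|\Big).$$
By (8), their second moments are at most $\exp(C\Theta^2)$ at every age. In particular, the stochastic integral in Itô's formula for $\psi$ has mean zero. This gives $R_\psi(\omega)=0$ for $T=\infty$. For finite $T$, it gives
$$R_\psi(\omega)=\frac1T\Big\{\mathbb E[\psi(X)\mid A=2T]-\mathbb E[\psi(X)\mid A=T]\Big\},$$
which proves the second claim. ∎

**Lemma 2 (Mass of the weights).** *Assume (4), and fix $i\ne j$ and $y\in Y$. Then*

$$
\mathbb E\,g(\Theta(X_j-y))\ge e^{-\Theta}. \tag{9}
$$

*For $\theta\in[\Theta,2\Theta]$, the function $\ell(\theta)=\log\mathbb E[e^{\theta X_i}g(X_j-y)]$ satisfies*

$$
\Big|\ell(\theta)-\frac{\theta^2}{2\lambda_i}\Big|\le C\Theta,\qquad \ell(\theta)\ge0. \tag{10}
$$

*Proof.* Condition on $A$. All bounds below are uniform in $A\ge T$. Let $v=\operatorname{Var}Z_i(0)=(1-e^{-2\lambda_iA})/\lambda_i$. For $\theta\ge0$, define
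$$\frac{dQ}{d\mathbb P}=\exp\{\theta Z_i(0)-\theta^2v/2\}.$$
This change of measure adds a deterministic drift to $B_i$ and leaves $B_j$ a Brownian motion in the same filtration. Thus $Z_j$ keeps its law, and (8) gives $Q(|X_j(-1)|\le C)\ge1/2$.

*A small-ball bound.* By Girsanov's theorem, we may remove the drift $f_j$ from coordinate $j$ on $[-1,0]$. The resulting measure $Q^0$ agrees with $Q$ up to time $-1$. Since $|f_j|\le H$, it satisfies $\mathbb E_Q(dQ^0/dQ)^2\le e^{H^2/2}$.

Under $Q^0$, given the past at time $-1$, the variable $X_j(0)$ is Gaussian with mean $e^{-\lambda_j}X_j(-1)$ and variance in $[1/(2H),2]$. Therefore $Q^0(|X_j-y|\le\rho)\ge e^{-C}\rho$ for $0<\rho\le1$. By Cauchy–Schwarz,
$$Q(|X_j-y|\le\rho)\ge e^{-C}\rho^2 .$$

Since $g\ge1/2$ on $[-1/K,1/K]$, taking $\rho=1/(K\Theta)$ shows that both $\mathbb E_Q\,g(\Theta(X_j-y))$ and $\mathbb E_Q\,g(X_j-y)$ are at least $e^{-C}\Theta^{-4}$. This exceeds $e^{-\Theta}$ by (4). The case $\theta=0$ proves (9).

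*The tilted mass.* For $\theta\in[\Theta,2\Theta]$, the bound $|M_i|\le2H^2$ now gives
$$e^{\theta^2v/2-4H^2\Theta-\Theta}\le\mathbb E[e^{\theta X_i}g(X_j-y)\mid A]\le e^{\theta^2v/2+4H^2\Theta}.$$
Also $0\le\theta^2(1/\lambda_i-v)\le4\Theta^2He^{-2T/H}\le1$ by (4). Averaging over $A$ proves the first part of (10). The second follows because $\theta^2/(2\lambda_i)\ge\Theta^2/(2H)\ge C\Theta$. ∎

### A.2 Proof of Proposition 1

*Choice of the tilt.* The function $\ell$ is smooth and convex, so $\ell'(\theta)\le\ell(\theta+1)-\ell(\theta)$. Summing and using (10),

$$
\sum_{\theta=\Theta}^{2\Theta-1}\Big\{\ell'(\theta)-\frac{\theta}{\lambda_i}\Big\}
\le\Big\{\ell(2\Theta)-\frac{(2\Theta)^2}{2\lambda_i}\Big\}-\Big\{\ell(\Theta)-\frac{\Theta^2}{2\lambda_i}\Big\}+\frac{\Theta}{2\lambda_i}\le C\Theta .
$$

Fix an integer $\theta$ whose summand is at most $C$. Put $\phi(x)=e^{\theta x_i}g(x_j-y)$, and extend $\nu$ to the underlying probability space by $d\nu/d\mathbb P=\phi(X)/\mathbb E\phi(X)$. Then

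$$
\mathbb E_\nu X_i=\ell'(\theta)\le\theta/\lambda_i+C. \tag{11}
$$

*Part (a).* Where $\phi>0$, direct differentiation gives
$$\frac{\partial_j\phi}{\phi}=-S,\qquad \partial_jS=K+\frac{S^2}{K},\qquad \frac{\partial_j^2\phi}{\phi}=\Big(1-\frac1K\Big)S^2-K .$$
Elsewhere, $\phi$ and its first two derivatives vanish. The product $g(x_j-y)S^2$ is bounded, so $\mathbb E_\nu S^2<\infty$.

The function $\phi$ is a tilted test with $h=1$. Lemmas 1 and 2 give $|R_\phi(\omega)|\le1\le\mathbb E\phi(X)$. Dividing (3) by $\mathbb E\phi(X)$ therefore yields
$$\theta^2+\theta\,\mathbb E_\nu b_i+\Big(1-\frac1K\Big)\mathbb E_\nu S^2-K-\mathbb E_\nu[Sb_j]\le1 .$$
By (7) and (11), $\theta^2+\theta\,\mathbb E_\nu b_i\ge-C\Theta$. On the support of $\nu$ we have $|X_j|\le2H$, and hence $|b_j|\le C$. It follows that
$$\tfrac12\mathbb E_\nu S^2\le C\Theta+C(\mathbb E_\nu S^2)^{1/2},$$
so $\mathbb E_\nu S^2\le C\Theta$. Finally, $|X_j-y|\le|S|/K$ on the support of $\nu$, which gives $\mathbb E_\nu|X_j-y|\le C\Theta^{-1/6}$.

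*Part (b): sensitivity to one noise increment.* Let $\tau=1/K$ and
$$\zeta=\sqrt2\,\{B_j(0)-B_j(-\tau)\}\sim N(0,2/K).$$
Let $\mathcal H$ be generated by $X(-\tau)$, the increments of $B_k$ on $[-\tau,0]$ for $k\ne j$, and the Brownian bridge of $B_j$ on that interval. Then $\zeta$ is independent of $\mathcal H$, and
$$X(t)=\xi(t)+\frac{t+\tau}{\tau}\,\zeta\,e_j+\int_{-\tau}^tb(X(s))\,ds,\qquad -\tau\le t\le0,$$
for a continuous $\mathcal H$-measurable path $\xi$.

For fixed $\xi$, this is an ordinary integral equation with a $C^1$, Lipschitz vector field. Its solution is $C^1$ in $\zeta$, and $J(t)=\partial_\zeta X(t)$ satisfies
$$J(t)=\frac{t+\tau}{\tau}e_j+\int_{-\tau}^tDb(X(s))J(s)\,ds .$$
By (7) and Grönwall's inequality, $\|J(t)\|_\infty\le e^{H^2/K}\le3$. Writing $J=J(0)$, we obtain

$$
\|J-e_j\|_\infty\le3H^2/K\le1/2. \tag{12}
$$

*Part (b): conditional Fisher information.* Under $\nu$, the conditional density of $\zeta$ given $\mathcal H$ is proportional to
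$$q(\zeta)=e^{-K\zeta^2/4}\,\phi(X(0)).$$
It is $C^1$, and it has compact support because $J_j\ge1/2$. Where $q>0$, define its score $s$ and an approximation $s_0$ by
$$s=\frac{q'}{q}=-\frac{K\zeta}{2}+\theta J_i-SJ_j,\qquad s_0=-\frac{K\zeta}{2}-S .$$

Both $qF(X(0))$ and $qs_0$, extended by zero, are compactly supported $C^1$ functions of $\zeta$. For the second, this uses $g(x_j-y)S=-g'(x_j-y)$. Their derivatives therefore integrate to zero. Averaging over $\mathcal H$ gives

$$
\mathbb E_\nu[\partial_\zeta F]=-\mathbb E_\nu[Fs],\qquad \mathbb E_\nu[ss_0]=-\mathbb E_\nu[\partial_\zeta s_0]. \tag{13}
$$

All terms are integrable, because $F$, $\zeta$, and $S$ belong to $L^2(\nu)$.

By part (a) and (12),
$$\mathbb E_\nu[ss_0]=\frac K2+\mathbb E_\nu\Big[\Big(K+\frac{S^2}{K}\Big)J_j\Big]\le CK.$$
Also $|s-s_0|\le3H^2(\theta+|S|)/K$, so
$$\mathbb E_\nu(s-s_0)^2\le C\Theta^2/K^2=CK .$$
The pointwise inequality $s^2\le2ss_0+(s-s_0)^2$ now yields $\mathbb E_\nu s^2\le CK$.

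The first identity in (13) and Cauchy–Schwarz give
$$|\mathbb E_\nu\partial_\zeta F|\le C\sqrt K\,(\mathbb E_\nu F^2)^{1/2}.$$
Since $\partial_\zeta F=\nabla F\cdot J$, bound (12) gives $|\partial_\zeta F-\partial_jF|\le3H^2\|\nabla F\|_1/K$. Substituting $K=\Theta^{2/3}$ proves (b). ∎

### A.3 Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $u=b^{\omega'}-b^\omega$ and $\Delta_{ij}=w_{ij}'-w_{ij}$. The second-order terms in (3) cancel, so the hypothesis states that

$$
|\mathbb E[u(X)\cdot\nabla\psi(X)]|\le e^{-\Theta}r\qquad\text{for all }\psi\in\mathcal T. \tag{14}
$$

*Step 1: decay rates, biases, and self-loops.* Fix $i$ and write $u_i(x)=v(x_i)+o(x)$, where
$$v(z)=-(\lambda_i'-\lambda_i)z+(c_i'-c_i)+\Delta_{ii}\cdot\sigma(z),\qquad o(x)=\sum_{k\ne i}\Delta_{ik}\cdot\sigma(x_k).$$
Then $|o|\le r$. Let $D$ be the $\ell_1$ norm of the coefficients of $v$, so that $v$ is $HD$-Lipschitz.

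Apply (14) to the univariate test at $(i,y)$ and divide by $\mathbb E\,g(\Theta(X_i-y))$. By (9), the corresponding weighted mean of $u_i$ has absolute value at most $r$. The weight is supported on $|X_i-y|\le2/\Theta$. Hence
$$|v(y)|\le2r+2HD/\Theta\qquad\text{for all }y\in Y.$$
Condition (2) gives $D\le2Hr+2H^2D/\Theta$. Since $\Theta\ge4H^2$, we conclude that $D\le4Hr$. Thus $\|\omega'-\omega\|\le\bar r:=5Hr$, which is the first claim.

*Step 2: the drift error is small under tilting.* Fix $i\ne j$ and $y\in Y$, and take $\theta$, $\phi$, $\nu$, and $S$ from the proof of Proposition 1. Step 1 and Assumption 1 give

$$
|u_k(x)|\le\bar r(1+|x_k|),\qquad \|\nabla u_i\|_1\le H\bar r,\qquad \sum_{k\ne i}|u_k\,\partial_ku_i|\le H\bar r^2. \tag{15}
$$

The last inequality uses $\partial_ku_i=\Delta_{ik}\cdot\sigma'(x_k)$ and $(1+|x_k|)|\sigma_l'(x_k)|\le H$.

The function $\phi u_i=\phi\,(\omega_i'-\omega_i)\cdot\Phi_i$ is a linear combination of tilted tests whose coefficients have $\ell_1$ norm at most $\bar r$. By (14), $|\mathbb E[u\cdot\nabla(\phi u_i)]|\le\bar r^2$. On the other hand,

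$$
u\cdot\nabla(\phi u_i)=\phi\Big\{\theta u_i^2-Su_ju_i+u_i\,\partial_iu_i+\sum_{k\ne i}u_k\,\partial_ku_i\Big\}.
$$

Take expectations and divide by $\mathbb E\phi\ge1$. Put $U=(\mathbb E_\nu u_i^2)^{1/2}$, and note that $|u_j|\le C\bar r$ on the support of $\nu$. Proposition 1(a), (15), and Cauchy–Schwarz give
$$\Theta U^2\le C\bar r\sqrt\Theta\,U+C\bar r^2 .$$
This is a quadratic inequality in $\sqrt\Theta\,U$, and it implies $U\le C\bar r\,\Theta^{-1/2}$.

*Step 3: from drift error to weight error.* Apply Proposition 1(b) to $F=u_i$, whose derivative in $x_j$ is $\Delta_{ij}\cdot\sigma'(x_j)$. By Step 2 and (15),
$$|\Delta_{ij}\cdot\mathbb E_\nu\sigma'(X_j)|\le C\Theta^{1/3}U+C\Theta^{-2/3}\bar r\le C\bar r\,\Theta^{-1/6}.$$
Replacing $X_j$ by $y$ changes the left side by at most $H\bar r\,\mathbb E_\nu|X_j-y|\le C\bar r\,\Theta^{-1/6}$. Thus $|\Delta_{ij}\cdot\sigma'(y)|\le C\bar r\,\Theta^{-1/6}$ for every $y\in Y$. Condition (2) yields $\|\Delta_{ij}\|_1\le Cr\Theta^{-1/6}$. This proves the second claim in (5), since $H^a\ge C$. ∎

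*Proof of Corollary 1.* Let $\epsilon=\max_\psi|R_\psi(\omega')-R_\psi(\omega)|$ and $r=\max\{\|\omega'-\omega\|_{\rm off},\,e^\Theta\epsilon\}$. Each row of $\omega'-\omega$ has at most $2d$ nonzero off-diagonal blocks. Theorem 1 and (6) give
$$\|\omega'-\omega\|_{\rm off}\le2d\cdot\frac{r}{12d}=\frac r6 .$$
Hence $r=e^\Theta\epsilon$, and the first inequality in (5) completes the proof. ∎

### A.4 Proof of Theorem 2

The definition of $t_*$ gives $\varepsilon/(20H)<r_{t_*}\le\varepsilon/(10H)$. Thus $\eta\le e^{-\Theta}r_t$ in every round. We prove by induction that
$$\|\bar\omega^{(t)}-\omega\|_{\rm off}\le r_t,\qquad 0\le t\le t_* .$$
This holds for $t=0$ by Assumption 2. Suppose that it holds at round $t$.

*Moment fitting.* The true parameter is feasible, and on $\mathcal E(\eta)$ its objective value is at most $\eta$. The minimizer $\omega^{(t)}$ therefore also has objective value at most $\eta$. Using $\mathcal E(\eta)$ again, together with the triangle inequality,
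$$\max_\psi|R_\psi(\omega^{(t)})-R_\psi(\omega)|\le2\eta\le e^{-\Theta}\cdot2r_t,\qquad\|\omega^{(t)}-\omega\|_{\rm off}\le2r_t .$$
Theorem 1 with $r=2r_t$, together with (6), gives

$$
\|\omega^{(t)}-\omega\|\le10Hr_t,\qquad e_t:=\|\omega^{(t)}-\omega\|_{\max}\le\frac{r_t}{6d}. \tag{16}
$$

*Thresholding.* Fix a row $i$. The $d$ retained blocks contribute error at most $de_t$. Suppose that a nonzero block $w_{ij}$ is discarded. Since the row has at most $d$ nonzero off-diagonal blocks, some retained index $k$ has $w_{ik}=0$. Then
$$\|w_{ij}\|_1\le\|w_{ij}^{(t)}\|_1+e_t\le\|w_{ik}^{(t)}\|_1+e_t\le2e_t .$$
At most $d$ nonzero blocks are discarded. Hence $\|\bar\omega^{(t+1)}-\omega\|_{\rm off}\le3de_t\le r_t/2$, which completes the induction.

The first bound in (16) at $t=t_*$ gives $\|\widehat\omega-\omega\|\le\varepsilon$. ∎

### A.5 Proof of Theorem 3 and Corollary 2

*Proof of Theorem 3.* By Lemma 1, each of the $N$ integrands has variance at most $V=\exp(C\Theta^2)$. Put $\eta_0=2\sqrt{V/\lfloor n/L\rfloor}$.

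Chebyshev's inequality shows that a block average deviates from its mean by more than $\eta_0$ with probability at most $1/4$. By Hoeffding's inequality, at least half of the blocks do so with probability at most $e^{-L/8}\le\delta/N$. With probability at least $1-\delta$, all $N$ medians therefore have error at most $\eta_0$.

At most three rows of $\omega'$ occur in any one residual. On this event, every $\omega'$ with $\|\omega'\|\le H$ thus satisfies
$$|\widehat R_\psi(\omega')-R_\psi(\omega')|\le(1+3H)\eta_0\qquad\text{for all }\psi\in\mathcal T.$$
We have $\lfloor n/L\rfloor\ge n/(2L)$ and $L\le C\Theta\log(p/\delta)$. Adding the bound on $|R_\psi(\omega)|$ from Lemma 1 proves the theorem. ∎

*Proof of Corollary 2.* Take $\Lambda=\exp(H^{a'}\Theta_d^2)$ for a sufficiently large universal constant $a'\ge a$. By (6), $\Lambda\le\exp(H^{O(1)}d^{12})$. The conditions on $n$ and $T$ imply (4) and $n\ge L$. They also make the value of $\eta$ in Theorem 3 at most $e^{-\Theta_d}\varepsilon/(20H)$. Theorem 2 then gives the estimation bound.

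When $\varepsilon=\beta/3$, absent edges have $\|\widehat w_{ij}\|_1\le\varepsilon$ and present edges have $\|\widehat w_{ij}\|_1\ge2\varepsilon$. Hence $\widehat G=G$. ∎

### A.6 Proof of Theorem 4

Let $P_0$ be the stationary law of the network with drifts $b_k(x)=-x_k+H/2$. Its coordinates are independent $N(H/2,1)$ variables. For $j\in\{2,\dots,p\}$, let $P_j$ be the stationary law obtained by replacing the first drift with
$$b_1(x)=-x_1+H/2+\beta(\tanh x_j-1).$$
This network satisfies Assumption 2. Its only edge is $j\to1$, with strength $\beta$.

The paths of nodes $2,\dots,p$ have the same law in all these networks. Given those paths, $X_1(0)$ is $N(H/2,1)$ in the reference network. In network $j$, it is $N(H/2+M,1)$, where
$$M=\beta\int_{-\infty}^0e^t\{\tanh X_j(t)-1\}\,dt .$$
The chain rule and data processing give $\mathrm{KL}(P_j\|P_0)\le\mathbb EM^2/2$. By Jensen's inequality and $1-\tanh x\le2e^{-2x}$,
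$$\mathrm{KL}(P_j\|P_0)\le2\beta^2\,\mathbb Ee^{-4X_j}=2\beta^2e^{8-2H}=:\kappa .$$

Recovering the graph identifies $j$. By Fano's inequality, the average success probability over the $p-1$ alternatives is at most $(n\kappa+\log2)/\log(p-1)$. Since $p-1\ge4$, success probability $2/3$ requires
$$n\kappa\ge\tfrac23\log(p-1)-\log2\ge\tfrac16\log(p-1).$$
Substituting the value of $\kappa$ proves the bound. ∎
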